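# Robust machine-learned algorithms on every time window, without a diameter bound

Claude

*Autonomous unpublished manuscript*

**Keywords:** energy systems; learning-augmented algorithms; online algorithms; switching costs

#### Abstract

A machine-learned dispatch policy can be safeguarded by switching between it and a trusted baseline. For nonconvex costs, the deterministic algorithm ROBUSTML of Christianson et al. (2025) does so while paying at most $1+\eta$ times the policy's cost. However, it needs a bound on the diameter of the decision space, and it controls only the cost accumulated since the first round. We give a deterministic algorithm, LOCALML, that keeps the factor $1+\eta$ and removes both limitations. On *every* time window it competes with both the policy and the baseline, up to an additive term proportional to their largest distance *within that window*. Given a diameter bound, it also recovers the guarantee of ROBUSTML with identical constants. For deterministic algorithms and $0<\eta<2$, we determine all achievable linear full-horizon guarantees, with the diameter known or unknown. We also show that the achievable robustness factors for windows with local additive terms are exactly those above $2(1+1/\eta)$.

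#### Impact Statement

A learned controller may work well for months and then fail for an afternoon, and a guarantee on total cost says little about that afternoon. Our guarantees cover every period of operation, hold with certainty, and require no advance estimate of how far the controller may stray from the baseline.

# 1. Introduction

Variable renewable generation forces conventional plants to ramp often, and planning these ramps under nonconvex fuel costs is computationally demanding. Machine learning (ML) can supply dispatch decisions quickly, but their quality may deteriorate under distribution shift. Learning-augmented algorithms address this risk by combining the learned policy with a baseline. They aim for a small cost ratio against the policy (*consistency*) and a bounded ratio against the baseline (*robustness*).

For general nonconvex costs, the deterministic combination of Antoniadis et al. (2020) has consistency at least 3. To our knowledge, the best deterministic guarantee with consistency near 1 is Theorem 3.1 of Christianson et al. (2025). Given $\epsilon,\delta>0$ and a bound $D$ on the distance between the policy ML and the baseline GREEDY, their algorithm ROBUSTML has total cost at most

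$$\min\left\{(1+\epsilon+\delta)C_{\rm ML},\ \Big(1+\frac{1+\epsilon}{\delta}\Big)C_{\rm GR}+\Big(1+\frac2\epsilon\Big)D\right\},\tag{1.1}$$

where $C_{\rm ML}$ and $C_{\rm GR}$ are the total costs of the two algorithms. The bound $D$ must be supplied in advance, even if the two rarely disagree by that much. Moreover, after a long period of good ML performance, (1.1) allows an algorithm to follow a failing policy for a correspondingly long time.

Randomized algorithms address parts of this problem, with guarantees in expectation. Christianson et al. (2023) obtain consistency $1+\eta$ with robustness $2^{O(1/\eta)}$, which improves to a polynomial tradeoff when the diameter is bounded. Ali (2026) sharpens the former bound to $e^{(2+o(1))/\eta}$. With a known diameter, randomization even gives ratios near 1 against combinations of predictors that switch a limited number of times (Antoniadis et al., 2023; Blum & Burch, 2000).

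The idea of requiring a guarantee on every window comes from adaptive regret (e.g., Daniely et al., 2015). Regret bounds on all windows are known for randomized algorithms with switching costs (Daniely & Mansour, 2019) and for convex losses with time-varying movement costs (Jacobsen et al., 2026). We are not aware of an earlier algorithm for nonconvex costs that has consistency near 1 and window guarantees whose additive terms depend only on distances within the window.

#### 1.1. Contributions

We make two contributions. *First*, we propose a deterministic algorithm, LOCALML, whose guarantee (Theorem 3.1) contains (1.1) as a special case. For any $\eta>0$, with no diameter assumption, it has total cost at most $(1+\eta)C_{\rm ML}$. On every window $[s,t]$ it has cost at most

$$\min\left\{(1+\eta)C_{\rm ML}(s,t)+(4+\eta)D(s,t),\ \ 4\Big(1+\frac1\eta\Big)C_{\rm GR}(s,t)+\Big(2+\frac4\eta\Big)D(s,t)\right\},\tag{1.2}$$

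where $D(s,t)$ is the largest distance between ML and GREEDY during the window. The result extends to several baselines.

*Second*, we prove lower bounds for deterministic algorithms with consistency $1+\eta<3$ (Theorem 4.1). They show that the constants in (1.1) cannot be improved, and that our window constants for a known diameter are optimal. They also give the exact price of an unknown diameter and the exact threshold for the robustness factor in bounds of the form (1.2).

# 2. Model and Preliminaries

We study online optimization with switching costs. In round $t=1,\dots,T$, a function $f_t:\mathbb R^d\to\mathbb R_+$ is revealed. The decision-maker then selects $\mathbf x_t$ and pays $f_t(\mathbf x_t)+\|\mathbf x_t-\mathbf x_{t-1}\|$. In dispatch, these terms are the fuel cost and the ramping cost. The horizon $T$ is unknown, and the functions $f_t$ are arbitrary. Our upper bounds use only the triangle inequality, so they hold in any metric space.

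Before choosing $\mathbf x_t$, the decision-maker sees the decisions $\mathbf a_t$ of ML and $\mathbf r_t$ of GREEDY, where $\mathbf a_0=\mathbf r_0=\mathbf x_0$. GREEDY selects a minimizer of $f_t$, although our upper bounds allow any baseline in its place. Define

$$A_t=f_t(\mathbf a_t)+\|\mathbf a_t-\mathbf a_{t-1}\|,\qquad B_t=f_t(\mathbf r_t)+\|\mathbf r_t-\mathbf r_{t-1}\|.$$

The *separation* is $d_t=\|\mathbf a_t-\mathbf r_t\|$, and the *local diameter* is $D(s,t)=\max_{s-1\le\tau\le t}d_\tau$. We write $C_{\rm ALG}(s,t)$ for the cost of ALG in rounds $s,\dots,t$, and $C_{\rm ALG}=C_{\rm ALG}(1,T)$.

An *envelope* is a sequence $R_0,R_1,\dots$ with $R_t\ge d_t$, where $R_t$ is available before $\mathbf x_t$ is chosen. The choice $R_t=d_t$ is always possible. With $y_+=\max\{y,0\}$, put

$$v_t=\big(|R_t-R_{t-1}|-A_t\big)_+,\qquad V(s,t)=\sum_{\tau=s}^t v_\tau .$$

Finally, for $\epsilon,\delta>0$ we abbreviate

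$$\eta=\epsilon+\delta,\qquad \alpha=1+\eta,\qquad \beta=1+\frac{1+\epsilon}{\delta}=\frac\alpha\delta,\qquad \gamma=1+\frac2\epsilon .$$

In this notation, (1.1) reads $\min\{\alpha C_{\rm ML},\ \beta C_{\rm GR}+\gamma D\}$.

# 3. Algorithm

LOCALML (Algorithm 1) follows either ML or GREEDY, as recorded by its mode $\sigma$. It maintains a *debt* $z$, which grows with its own cost and is repaid at $\beta$ times the baseline's cost. Roughly, it leaves ML when the debt would exceed $\gamma R_t$, and it returns once the debt has been repaid. For a constant envelope, this resembles classical strategies for two-state task systems (Borodin et al., 1992; Seiden, 1999).

The new ingredient is the treatment of a changing scale. When the envelope shrinks, part of the debt may exceed the new limit. Forgiving this excess would let ML repeat the same costly excursion indefinitely. Keeping it active would make the algorithm react too slowly at the smaller scale. LOCALML instead *stores* the excess as a density $g$ on the distances just vacated, and it recalls that debt only when the envelope reaches those distances again. A window therefore never touches debt stored above its own scale.

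**Algorithm 1:** LOCALML$(\epsilon,\delta)$ with envelope $(R_t)$.

1. Set $\sigma\leftarrow{\rm ML}$, $z\leftarrow R_0$, and $g\leftarrow0$ on $(0,\infty)$.
2. **For** $t=1,\dots,T$, observe $f_t,\mathbf a_t,\mathbf r_t,R_t$ and execute lines 3–10.
3. Set $R\leftarrow R_{t-1}$, $R'\leftarrow R_t$, $R^+\leftarrow\max\{R,R'\}$, and $b\leftarrow B_t+v_t$.
4. Set $m\leftarrow\int_R^{R^+}g$, and then $g\leftarrow0$ on $(R,R^+]$. *(Recall debt.)*
5. Set $p\leftarrow z-R$ if $\sigma={\rm ML}$, and $p\leftarrow z+R$ otherwise.
6. Set $X\leftarrow p+m+A_t-\beta b$ and $Y\leftarrow z+m+B_t-\beta b$.
7. **If** $X+R'\le\gamma R^+$ **and** ($\sigma={\rm ML}$ **or** $p\le\beta b$), set $\sigma\leftarrow{\rm ML}$, $\mathbf x_t\leftarrow\mathbf a_t$, $\zeta\leftarrow R'+X_+$.
8. **Otherwise**, set $\sigma\leftarrow{\rm GR}$, $\mathbf x_t\leftarrow\mathbf r_t$, $\zeta\leftarrow\max\{Y,-R'\}$.
9. Set $z\leftarrow\min\{\zeta,\gamma R'\}$.
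10. **If** $R'<R$, set $g\leftarrow(\zeta-z)/(R-R')$ on $(R',R]$. *(Store debt.)*

The function $g$ is piecewise constant and can be kept on a stack, so the bookkeeping takes amortized constant time per round.

**Theorem 3.1.** *Let $\epsilon,\delta>0$, and let $C$ denote the cost of LOCALML with any envelope. For every window $[s,t]$, with $M=\max_{s-1\le\tau\le t}R_\tau$,*

$$C(s,t)\le\min\Big\{\alpha C_{\rm ML}(s,t)+\eta(\gamma M-R_{s-1}),\ \ \beta\big(C_{\rm GR}(s,t)+V(s,t)\big)+\gamma M+R_{s-1}\Big\}.$$

*When $s=1$, this improves to*

$$C(1,t)\le\min\Big\{\alpha C_{\rm ML}(1,t),\ \ \beta\big(C_{\rm GR}(1,t)+V(1,t)\big)+\gamma M\Big\}.$$

The proof is in Section 6. Three envelopes are of particular interest.

**Corollary 3.2.** *Each of the following envelopes gives $C\le\alpha C_{\rm ML}$, together with the bounds listed.*

*(i) (Local diameter.) With $R_t=d_t$, every window of every instance satisfies*

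$$C(s,t)\le\min\big\{\alpha C_{\rm ML}(s,t)+\eta\gamma D(s,t),\ \ 2\beta C_{\rm GR}(s,t)+(\gamma+1)D(s,t)\big\}.$$

*(ii) (Known diameter.) If $d_t\le D$ for all $t$ and $R_t=D$, then $C\le\beta C_{\rm GR}+\gamma D$, and every window satisfies*

$$C(s,t)\le\min\Big\{\alpha C_{\rm ML}(s,t)+\frac{2\eta}{\epsilon}D,\ \ \beta C_{\rm GR}(s,t)+\Big(2+\frac2\epsilon\Big)D\Big\}.$$

*(iii) (Unknown diameter.) With $R_t=\max_{\tau\le t}d_\tau$ and $D=D(1,T)$, every instance satisfies*

$$C\le\beta C_{\rm GR}+\gamma D+\beta\min\{C_{\rm GR},D\}.$$

*Proof.* The triangle inequality gives $|d_t-d_{t-1}|\le A_t+\|\mathbf r_t-\mathbf r_{t-1}\|$. Hence $v_t\le\|\mathbf r_t-\mathbf r_{t-1}\|\le B_t$ in (i). In (ii), $v_t=0$. In (iii), $0\le R_t-R_{t-1}\le|d_t-d_{t-1}|$, so $v_t\le\min\{B_t,R_t-R_{t-1}\}$. ∎

Part (ii) contains (1.1), and part (i) with $\epsilon=\delta=\eta/2$ is (1.2). The proof also shows that the factor 2 in (i) applies only to the baseline's ramping cost.

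The window guarantees compose, which allows several baselines to be used at once.

**Corollary 3.3.** *Let $0<\eta\le1$, and suppose that ML and $n$ baselines with costs $C_1,\dots,C_n$ are given. Let $D(s,t)$ be the largest distance between any two of these algorithms at a common time in $[s-1,t]$. There is a deterministic algorithm with $C\le(1+\eta)C_{\rm ML}$ that satisfies, on every window,*

$$C(s,t)\le\min\Big\{(1+\eta)C_{\rm ML}(s,t)+10nD(s,t),\ \ O(n/\eta)\big(\min_kC_k(s,t)+D(s,t)\big)\Big\}.$$

*Proof.* Let $\theta=(1+\eta)^{1/n}-1\in[\eta/(2n),1]$ and $Z_0={\rm ML}$. Let $Z_k$ combine the policy $Z_{k-1}$ with baseline $k$ as in (1.2), with $\theta$ in place of $\eta$. Then $C_{Z_n}\le(1+\eta)C_{\rm ML}$. Each $Z_k$ always plays a decision of one of the given algorithms, so all separations in the window are at most $D(s,t)$. Iterating the first bound in (1.2) gives

$$C_{Z_n}(s,t)\le(1+\eta)\big(C_{Z_k}(s,t)+5nD(s,t)\big)\qquad(0\le k\le n).$$

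The case $k=0$ is the first claim. For $k\ge1$, apply the second bound in (1.2) to $Z_k$. ∎

# 4. Optimality Results and Discussion

We begin with what the window guarantees add to (1.1). Corollary 3.2 can be summed over any partition of the horizon chosen in hindsight, using the better bound on each part. The total cost of LOCALML can therefore be far below that of both ML and GREEDY.

For example, let ML remain at $0\in\mathbb R$, and let $N$ be odd. For $N$ rounds, hitting costs vanish and the baseline alternates between $1$ and $0$. For the next $\lfloor N/\delta\rfloor$ rounds, $f_t(x)=|x-1|$ and the baseline remains at $1$. ROBUSTML leaves ML only when $C_{\rm GR}(1,t)<\delta C_{\rm ML}(1,t)$. This never happens here, so it pays $\lfloor N/\delta\rfloor$. By Corollary 3.2(i), LOCALML pays at most $2+2/\epsilon$, for every $N$.

We next ask whether the constants can be improved. The following lower bounds hold already on the real line, with a baseline that always minimizes $f_t$.

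**Theorem 4.1.** *Fix $0<\eta<2$ and constants $P,Q,Q'\ge0$. Consider a deterministic online algorithm whose cost satisfies $C\le(1+\eta)C_{\rm ML}$ on the instances specified in each part.*

*(a) Suppose that $D>0$ is known and $C\le PC_{\rm GR}+QD$ whenever all $d_t\le D$. Then there are $\epsilon,\delta>0$ with $\epsilon+\delta=\eta$ such that $P\ge\beta$ and $Q\ge\gamma$.*

*(b) Fix $\epsilon,\delta>0$ with $\epsilon+\delta=\eta$. Suppose that $D>0$ is known and that, whenever all $d_t\le D$, every window satisfies*
$$C(s,t)\le\min\{\alpha C_{\rm ML}(s,t)+Q'D,\ \beta C_{\rm GR}(s,t)+QD\}.$$
*Then $Q'\ge2\eta/\epsilon$ and $Q\ge2+2/\epsilon$.*

*(c) Suppose that $C\le PC_{\rm GR}+QD(1,T)$ on all instances. Then there are $\epsilon,\delta>0$ with $\epsilon+\delta=\eta$ such that $P\ge\beta$, $Q\ge\gamma$, and $P+Q\ge2\beta+\gamma$.*

*(d) Suppose that $C(s,t)\le PC_{\rm GR}(s,t)+QD(s,t)$ on all windows of all instances. Then $P>2(1+1/\eta)$.*

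The proof is in Section 7. Parts (a) and (b) match Corollary 3.2(ii).

The three inequalities in (c) are equivalent to $Px+Qy\ge\beta x+\gamma y+\beta\min\{x,y\}$ for all $x,y\ge0$. Thus Corollary 3.2(iii) implies every achievable guarantee of the form in (c).

Finally, $2\beta$ decreases to $2(1+1/\eta)$ as $\delta\uparrow\eta$, so Corollary 3.2(i) attains every factor that (d) permits. For full-horizon guarantees, the corresponding threshold is $1+1/\eta$. Making the additive term local therefore doubles the threshold exactly.

# 5. Conclusions

A deterministic algorithm can stay within a factor $1+\eta$ of a learned policy while remaining robust on every time window, with no bound on the diameter. For $\eta<2$, we have found the exact linear tradeoffs for a known and an unknown diameter, and the exact robustness threshold for the local diameter.

Some questions remain. In the local setting, we have not determined the smallest additive constant for each robustness factor. Our lower bounds do not cover consistency 3 or more. Hard ramp limits and an empirical evaluation are also outside the scope of this work.

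# 6. Proof of Theorem 3.1

Put $\mu=1/(\beta-1)=\delta/(1+\epsilon)$. Since $\eta-\mu=\epsilon\alpha/(1+\epsilon)$ and $1+\mu=\alpha/(1+\epsilon)$, we have

$$\mu<\eta,\qquad \mu\beta=1+\mu,\qquad \eta\beta\ge\alpha,\qquad(\eta-\mu)(\gamma-1)=2(1+\mu).\tag{6.1}$$

Within a round, we use the variables of Algorithm 1 and drop the index from $A_t,B_t,v_t$. We write $(\sigma,z)$ for the state before the round and $(\sigma',z')$ for the state after it. By the definition of $v$,

$$|R'-R|\le A+v.\tag{6.2}$$

**Invariants.** We claim that at every time $t\ge0$:

- $0\le g\le\gamma$, and $g=0$ on $(0,R_t]$;
- $R_t\le z\le\gamma R_t$ in mode ML, and $-R_t\le z\le\gamma R_t$ in mode GR.

These hold initially. If they hold before a round, then $p\ge0$ and $0\le m\le\gamma(R^+-R)$. Hence $Y\le z+m\le\gamma R^+$. Together with the test in line 7, this gives $\zeta\le\gamma R^+$ in either branch. If $R'\ge R$, it follows that $z'=\zeta$. If $R'<R$, the density stored in line 10 lies in $[0,\gamma]$. The bounds on $z'$ follow from lines 7–9, which proves the claim. In particular, each round recalls mass $m$ and stores mass $\zeta-z'$.

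**One round, compared with GREEDY.** Let $c=A$ if $\sigma'={\rm ML}$ and $c=B$ otherwise, with $R$ added to $c$ if $\sigma'\ne\sigma$. Since $d_{t-1}\le R$, the algorithm pays at most $c$. Using $\zeta\ge X+R'$ in line 7 and $\zeta\ge Y$ in line 8, we obtain, for each of the four pairs $(\sigma,\sigma')$,

$$c\le\beta b+\big(\zeta-R'\mathbf 1_{\sigma'={\rm ML}}\big)-\big(z+m-R\,\mathbf 1_{\sigma={\rm ML}}\big).\tag{6.3}$$

**One round, compared with ML.** Define

$$F_{\rm ML}(y,R)=\eta(y-R),\qquad F_{\rm GR}(y,R)=\max\{R+\mu(y+R),\ \eta y-\alpha R\}.$$

By (6.1), the two expressions in $F_{\rm GR}$ agree at $y=\gamma R$. The first is larger below this point and the second is larger above it. Consequently, in both modes,

$$F_{\sigma'}(\zeta,R')=F_{\sigma'}(z',R')+\eta(\zeta-z').\tag{6.4}$$

We now show that

$$c+F_{\sigma'}(\zeta,R')\le\alpha A+F_\sigma(z,R)+\eta m.\tag{6.5}$$

*Case ML → ML.* Here $F_\sigma(z,R)=\eta p$. The left side is $A+\eta X_+\le A+\eta(p+m+A)$, as required.

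*Case GR → ML.* Here $p\le\beta b$, so $X_+\le m+A$. The left side is at most $R+\alpha A+\eta m$, and $F_\sigma(z,R)=R+\mu p\ge R$.

In the remaining two cases, $F_{\rm GR}(\zeta,R')$ is the largest of

$$T_1=R',\qquad T_2=(1+\mu)R'+\mu Y,\qquad T_3=\eta Y-\alpha R'.$$

*Case GR → GR.* Here $c=B$ and $F_\sigma(z,R)=R+\mu p\ge\eta z-\alpha R$. The test in line 7 failed, so either $p>\beta b$ or $X>\gamma R^+-R'\ge0$. In both cases $\beta b\le p+m+A$, and thus $b\le\mu(p+m+A)$. By (6.1) and (6.2),

$$\begin{aligned}
B+T_1&\le b+R+A\le R+\mu p+\mu m+(1+\mu)A,\\
B+T_2&=\mu(z+m)+(1+\mu)(R'-v)\le R+\mu p+\mu m+(1+\mu)A,\\
B+T_3&\le\eta(z+m)-\alpha(R'+v)\le(\eta z-\alpha R)+\eta m+\alpha A.
\end{aligned}$$

Since $\mu<\eta$, each line is at most the right side of (6.5).

*Case ML → GR.* Here $c=R+B$ and $Y=X+R+B-A$. The right side of (6.5) equals $\eta X+\eta\beta b+A$, which is at least $\eta X+\alpha b+A$. The failed test gives $X>(\gamma-1)R^+$, so (6.1) yields $(\eta-\mu)X\ge(1+\mu)(R+R')$. Therefore

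$$\begin{aligned}
c+T_1&=R+R'+B\le\eta X+b,\\
c+T_2&\le\mu X+(1+\mu)(R+R'+B)\le\eta X+\alpha b,\\
c+T_3&=\eta X+\alpha(R-R'+B)-\eta A\le\eta X+\alpha b+A,
\end{aligned}$$

where the last line uses (6.2). This proves (6.5).

**Summing over a window.** Fix $[s,t]$. For $s-1\le\tau\le t$, let $(\sigma_\tau,z_\tau,g_\tau)$ be the state after round $\tau$, and set

$$E_\tau=\int_0^Mg_\tau,\qquad\Psi_\tau=z_\tau-R_\tau\mathbf 1_{\sigma_\tau={\rm ML}}+E_\tau,\qquad\Phi_\tau=F_{\sigma_\tau}(z_\tau,R_\tau)+\eta E_\tau.$$

During the window, $g$ changes only on $(0,M]$, so each round changes $E$ by $\zeta-z'-m$. Thus (6.3)–(6.5) give

$$c_\tau\le\beta(B_\tau+v_\tau)+\Psi_\tau-\Psi_{\tau-1},\qquad c_\tau\le\alpha A_\tau+\Phi_{\tau-1}-\Phi_\tau.\tag{6.6}$$

The invariants imply $0\le E_\tau\le\gamma(M-R_\tau)$ and $0\le F_{\sigma_\tau}(z_\tau,R_\tau)\le\eta(\gamma-1)R_\tau$. Hence

$$-R_\tau\le\Psi_\tau\le\gamma M,\qquad0\le\Phi_\tau\le\eta(\gamma M-R_\tau).$$

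Summing (6.6) over $\tau=s,\dots,t$ proves the first statement. The second follows because $\Psi_0=\Phi_0=0$. ∎

# 7. Proof of Theorem 4.1

The adversary charges whichever algorithm is currently being followed, as in the classical arguments of Fiat et al. (1991) and Borodin et al. (1992). At fixed separation, the resulting game is related to search with turn cost (Demaine et al., 2006). Parts (c) and (d) also exploit changes in the separation.

**The instances.** We work on $\mathbb R$ with $x_0=0$, points $r_t<a_t$ for $t\ge1$, and

$$f_t(x)=2\min\{|x-a_t|,|x-r_t|\}.$$

Thus $r_t$ is the leftmost minimizer of $f_t$.

Round the algorithm's decision to the nearer of $a_t$ and $r_t$, and let $e_t$ be the rounding distance. Rounding saves the hitting cost $2e_t$ and adds at most $e_{t-1}+e_t$ to the movement in round $t$. It therefore increases the cost of no prefix. For $s\ge2$, the rounded cost on $[s,t]$ is at most the original cost on $[s-1,t]$. From now on, $C$ refers to the rounded algorithm.

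Fix a small $h>0$ with $1/h$ an integer. In each round after the first, the adversary moves only the point that the algorithm occupies, by exactly $h$. It does so in one of two ways:

- To *push* is to move it away from the other point.
- To *hold at $D$* is to move it toward the other point if the separation is at least $D$, and away otherwise.

In such a round the algorithm pays

$$A_t+B_t+(d_{t-1}-h)\cdot\mathbf 1\{\text{it changes points}\}.\tag{7.1}$$

Extending a window by one such round changes the assumed bounds by $O(h)$. Implicit constants depend only on the constants in the assumed guarantees. Every visit to GREEDY ends, since otherwise $C$ would diverge with $C_{\rm ML}$ fixed. Likewise, robustness forces every visit to ML to end while ML is being held.

**The opening.** In (a) and (b), rescale so that $D=1$. Fix an integer $k>5/(2-\eta)$, take $h<1/k$, and set $a_1=kh$ and $r_1=0$. If the algorithm is at GREEDY, hold at $kh$ until it moves to ML. By consistency, all costs so far are $O(h)$. Now push ML until the separation is 1.

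The algorithm must follow ML throughout this push. Indeed, suppose that it leaves as ML moves from $y\ge kh$ to $y+h$. The adversary could then hold GREEDY at the current separation until the algorithm returns. GREEDY stays in $[0,2h]$, and the algorithm pays at least $y+2(y-h)$. Consistency would give $3y-2h\le\alpha(y+h)$, and so $(2-\eta)y\le5h$, contradicting the choice of $k$.

The opening therefore ends with the algorithm at ML, separation 1, and

$$C=1+O(h),\qquad C_{\rm ML}=1+O(h),\qquad C_{\rm GR}=O(h).$$

**Parts (a) and (c).** We proceed in cycles, each of which starts with the algorithm at ML. At the start of a cycle, let $D\ge1$ be the largest separation so far. Using the costs accumulated so far, define

$$W=PC_{\rm GR}+(Q-1)D-C+\frac{\alpha C_{\rm ML}-C}{\eta},\qquad\omega=\frac WD.$$

Initially $\omega=Q-1+O(h)$.

First hold ML at $D$ until the algorithm leaves, and let $L$ be the cost that ML incurs. Robustness at that moment and (7.1) give

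$$L\le PC_{\rm GR}+(Q-1)D-C+O(h).$$

Next, either hold GREEDY at $D$ (option $j=0$) or push it (option $j=1$) until the algorithm returns. Let $x$ be the cost that GREEDY incurs. The new largest separation is $D'=D+jx+O(h)$, and the current separation is $D'$ or $D'-h$. By (7.1), the cycle costs $L+(1+j)x+2D+O(h)$.

Put $\xi=(1+j)x/D$. Consistency at the end of the cycle, together with the bound on $L$, gives

$$0\le\xi\le\eta\omega-2+O(h).\tag{7.2}$$

The change in $W$ is

$$W'-W=\Big(P+j(Q-1)-(1+j)\frac\alpha\eta\Big)x-\frac{2\alpha}\eta D+O(h).$$

As long as $\omega$ is bounded, it follows that

$$(\omega'-\omega)\frac{D'}D=H_j(\omega,\xi)+O(h),\qquad H_j(\omega,\xi):=\frac{P+j(Q-1-\omega)}{1+j}\,\xi-\frac\alpha\eta(\xi+2).\tag{7.3}$$

Consider the continuous function

$$H(\omega)=\min_{j\in\{0,1\}}\ \max_{0\le\xi\le(\eta\omega-2)_+}H_j(\omega,\xi).$$

We have $H_j(\omega,0)=-2\alpha/\eta$, so $H(\omega)=-2\alpha/\eta$ for $\omega\le2/\eta$. For $2/\eta<\omega\le Q-1$, set $\epsilon=2/\omega$ and $\delta=\eta-\epsilon>0$. Then $\gamma=1+\omega\le Q$ and $\eta\omega-2=\delta\omega$, and

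$$H_0(\omega,\delta\omega)=(P-\beta)\delta\omega,\qquad H_1(\omega,\delta\omega)=\tfrac12(P+Q-\gamma-2\beta)\delta\omega.$$

Suppose that the conclusion of (c) fails. Then one of these two values is negative for each such $\omega$. Since $H_j$ is affine in $\xi$, we get $H(\omega)<0$ for all $\omega\le Q-1$. By continuity and compactness, there is $\kappa>0$, independent of $h$, with $H\le-\kappa$ on $(-\infty,Q-1+\kappa]$.

In each cycle, choose the minimizing $j$. While $\omega\le Q-1+\kappa$, inequality (7.2) bounds $|\omega|$, $\xi$, and $D'/D$ by constants. For small $h$, (7.3) then shows that every cycle lowers $\omega$ by at least a fixed positive amount. This eventually contradicts (7.2), proving (c).

For (a), always use $j=0$ and define $H$ with $j=0$ only. The separation never exceeds 1, and the same argument applies.

**Part (b).** Run $N$ cycles with $j=0$ and $D=1$. The first cycle has bounded cost. Let $\bar L$ and $\bar x$ be the averages of $L$ and $x$ over the other cycles. As $N\to\infty$ and $h\to0$, the two guarantees on the full horizon give

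$$\bar x+2\le\eta\bar L+o(1),\qquad\bar L+2\le(\beta-1)\bar x+o(1).$$

Since $(\beta-1)\eta-1=\beta\epsilon$, these imply $\bar L\ge2/\epsilon-o(1)$ and $\bar x\ge2\delta/\epsilon-o(1)$.

A window consisting of a visit to ML and its two switches costs $L+2+O(h)$, while GREEDY pays $O(h)$ in it. Hence $Q\ge2+2/\epsilon$. The same argument for visits to GREEDY gives $Q'\ge2+2\delta/\epsilon=2\eta/\epsilon$.

**Part (d).** Fix $h<\min\{1/k,1/5\}$. After the opening, push whenever the algorithm is at GREEDY, and hold at 1 whenever it is at ML. The separation is always at least $1-h$.

Divide time into *blocks*. A block starts with the algorithm at ML and separation 1, and it ends when this situation first recurs after a visit to GREEDY. Let $A^i,B^i,C^i$ be the costs of ML, GREEDY, and the algorithm in block $i$.

Up to the first departure from ML in a block, GREEDY pays nothing and the separation is at most 1. The window guarantee thus bounds the cost of ML in this period by a constant $\ell$. For the rest of the block, ML moves only inward and GREEDY only outward, so $A^i\le B^i+\ell$.

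A visit to GREEDY with total push $x$ contributes at least $(1-2h)+(1+x-3h)\ge x+1$ through the switching terms in (7.1). Therefore

$$C^i\ge A^i+2B^i+1,\qquad C^i-\alpha A^i\ge(2-\eta)B^i-\eta\ell.\tag{7.4}$$

These inequalities also hold for an unfinished block at each return to ML. Consistency then bounds the total push in that block, so every block ends. Summing (7.4) over $N$ blocks and applying consistency gives

$$\sum_{i=1}^NB^i=O(N).\tag{7.5}$$

Fix an integer $u_0\ge\max\{1,\eta\ell/(2-\eta)\}$. For an integer $u\ge u_0$, call block $i$ *large* if $B^i>u$, and let $n(u)$ be the number of large blocks. Let $A^S,B^S,C^S$ be the total costs of the remaining, *small*, blocks.

By (7.4), large blocks satisfy $C^i\ge\alpha A^i$. Consistency therefore gives $C^S\le\alpha A^S+O(1)$. Combining this with the first inequality in (7.4),

$$C^S\ge\frac\alpha\eta\big(2B^S+N-n(u)\big)-O(1).$$

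On the other hand, the small blocks form at most $n(u)+1$ windows, each with local diameter at most $1+u$. The window guarantee gives

$$C^S\le PB^S+O\big(u\,(n(u)+1)\big).$$

Suppose that $P\le2\alpha/\eta$. The last two displays then imply $N\le Ku\,(n(u)+1)$, for a constant $K$ independent of $u$ and $N$. Hence

$$\sum_{i=1}^NB^i\ge\sum_{u=u_0}^Nn(u)\ge\frac NK\sum_{u=u_0}^N\frac1u-N=\Omega(N\log N).$$

This contradicts (7.5), so $P>2\alpha/\eta=2(1+1/\eta)$. ∎
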